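# On the Convergence of the Original Three-term Hestenes-Stiefel Method for Convex Functions with Uniformly Continuous Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhou [Adv. Model. Optim., 14 (2012)] showed that the unmodified three-term Hestenes-Stiefel (THS) method with the strong Wolfe line search satisfies $\liminf\|g_k\|=0$ for convex $C^2$ functions with a bounded level set. We prove that $\lim\|g_k\|=0$ under the standard Wolfe line search for every convex function that is bounded below and whose gradient is uniformly continuous on the initial level set. This set may be unbounded. If its diameter is at most $R$, then convexity and differentiability suffice, and the error in the function value after $N$ steps is $O(R\,\omega(R/N))$, where $\omega$ is a concave modulus of continuity of the gradient around the level set. For Armijo parameters below $1/2$, this worst-case order is attained in three variables for every $\omega$. Two smooth convex functions of two variables show that uniform continuity cannot be dropped, and that on an unbounded level set the function values may miss the minimum even if the gradient is Lipschitz continuous.

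**Keywords.** The THS method, convex optimization, Wolfe line search, global convergence, modulus of continuity.

**AMS subject classification 2020.** 65K05, 90C25, 90C30.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is convex and differentiable with gradient $g$. For iterates $x_k$ we write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The three-term Hestenes-Stiefel (THS) method of Zhang, Zhou and Li [11] uses the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_k^{HS}d_{k-1}-\theta_k y_{k-1}\quad(k\ge1), \tag{1.2}$$

where

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

With exact line searches it reduces to the Hestenes-Stiefel (HS) and Polak-Ribière-Polyak (PRP) methods. The analysis of (1.2) in [11] assumes strong convexity, and general functions are treated there by changing the direction. Later three-term methods, such as those of [10], follow the same pattern.

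For (1.2) itself, Zhang and Zhou [12] obtained $\liminf\|g_k\|=0$ when $f$ is convex and $C^2$, the initial level set is bounded, and the strong Wolfe conditions hold with $\sigma<1/2$. We know of no stronger convergence theorem for (1.2) on general convex functions.

Three more recent results are related. Das Gupta et al. [2] gave worst-case rates for PRP with exact line search on smooth strongly convex functions. Ding et al. [5] studied BFGS with Wolfe steps on convex functions with Lipschitz gradients. They bounded the smallest gradient norm and, under a boundedness condition on the level set, the error in the function value. Diao [4] constructed a nonconvex function, bounded below and with a Lipschitz gradient, on which HS keeps $\|g_k\|=1$. His steps satisfy $g_{k+1}^Td_k=0$ and the strong Wolfe conditions, so the example also applies to THS.

Our aim is to find how much of the hypothesis in [12], other than convexity, is needed. Section 2 works with the standard Wolfe conditions and any $0<\delta<\sigma<1$. We show that the whole sequence $g_k$ tends to zero if $f$ is bounded below and $g$ is uniformly continuous on the initial level set. This covers logistic regression on separable data, where there is no minimizer, and $\|Ax-b\|_p^p$ with $1<p<2$, where the gradient need not be Lipschitz. For bounded level sets we obtain a rate for every differentiable convex function. Section 3 shows that uniform continuity cannot be dropped, that convergence of the gradients cannot in general be strengthened to $f(x_k)\to\inf f$, and that the rate has the correct worst-case order when $\delta<1/2$.

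## 2 Convergence properties

Let $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is given by (1.2) and $\alpha_k>0$ satisfies the standard Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2.1}$$

with $0<\delta<\sigma<1$. All results of this section refer to such a sequence.

**Assumption 2.1.** The function $f$ is convex and differentiable on $\mathbb R^n$, and $f^*=\inf f>-\infty$.

A differentiable convex function is $C^1$. Formula (1.2) gives $g_k^Td_k=-\|g_k\|^2$, so Wolfe steps exist whenever $g_k\ne0$. If $g_k=0$, the method stops at a minimizer. We therefore suppose that the gradients under consideration are nonzero. Put

$$\Omega_0=\{x: f(x)\le f(x_0)\},\qquad \Delta_k=f(x_k)-f^*,\qquad c=1-\sigma,$$

$$a_k=-g_k^Ts_k,\qquad v_k=\frac{d_k}{\|g_k\|^2},\qquad \rho_k=y_k^Tv_k.$$

Then $s_k=a_kv_k$ and $g_k^Tv_k=-1$, and (2.1) yields

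$$\rho_k\ge c,\qquad 0<\delta a_k\le\Delta_k-\Delta_{k+1},\qquad \sum_k a_k\le\Delta_0/\delta. \tag{2.2}$$

In particular (1.2) is well defined, and $|\theta_{k+1}|=|1-1/\rho_k|\le1/c$. Dividing the formula for $d_{k+1}$ by $\|g_{k+1}\|^2$ gives

$$v_{k+1}=\gamma_kv_k+w_k,\qquad \gamma_k=\frac{g_{k+1}^Ty_k}{\rho_k\|g_{k+1}\|^2},\qquad w_k=-\frac{g_{k+1}+\theta_{k+1}y_k}{\|g_{k+1}\|^2}. \tag{2.3}$$

Finally, define

$$D(x,z)=f(x)-f(z)-g(z)^T(x-z),\qquad \operatorname{osc}(x,t)=\max_{\|h\|\le t}\|g(x+h)-g(x)\|.$$

The first lemma is the usual cocoercivity argument, written so that smoothness is used near only one of the two points.

**Lemma 2.1.** *Under Assumption 2.1, for all $x,z\in\mathbb R^n$ and $t>0$,*

$$\|g(x)-g(z)\|\le\operatorname{osc}(x,t)+D(x,z)/t. \tag{2.4}$$

*Proof.* If $\|h\|=t$, then $D(x+h,x)\le t\operatorname{osc}(x,t)$. By convexity,

$$0\le D(x+h,z)=D(x,z)+D(x+h,x)+(g(x)-g(z))^Th.$$

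Choose $h$ so that the last term equals $-t\|g(x)-g(z)\|$. □

Recursion (2.3) is contractive when $y_k$ is small relative to $g_{k+1}$, as in Property (∗) of Gilbert and Nocedal [6]. However, $v_k$ may be very large when a contractive stretch begins, so the iterates may travel far during it. We avoid this difficulty by applying the recursion to the scalars $g_k^Tv_i$, whose initial value is always $-1$.

**Lemma 2.2.** *Let Assumption 2.1 hold, and let $\|g_i\|\le G$ for all $i$. For $0<\epsilon\le G$ set*

$$\eta=\frac{c\epsilon}8,\qquad W=\frac2\epsilon+\frac{8G}{c\epsilon^2},\qquad C=\frac{4G}{c\epsilon}+2GW.$$

*Suppose that $k<j$, $\|g_j\|\ge\epsilon$, and $\|g_i-g_j\|\le\eta$ for $k<i\le j$. Then*

$$|\gamma_i|\le\tfrac12,\qquad\|w_i\|\le W\qquad(k<i<j), \tag{2.5}$$

*and*

$$D(x_j,x_k)\le C\sum_{i=k}^{j-1}a_i. \tag{2.6}$$

*Proof.* For $k\le i<j$ we have $\|g_{i+1}\|\ge\epsilon/2$ and $\|y_i\|\le2G$. Hence

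$$\|w_i\|\le W,\qquad |\gamma_i|\le\frac{2\|y_i\|}{c\epsilon}\le\frac{4G}{c\epsilon}.$$

If also $i>k$, then $\|y_i\|\le2\eta$, which proves (2.5).

Let $u_i=g_k^Tv_i$. By (2.3),

$$|u_k|=1,\qquad |u_{k+1}|\le\frac{4G}{c\epsilon}+GW,\qquad |u_{i+1}|\le\tfrac12|u_i|+GW\quad(k<i<j).$$

Thus $|u_i|\le C$ for $k\le i\le j$. Since $f(x_j)\le f(x_k)$,

$$D(x_j,x_k)\le-g_k^T(x_j-x_k)=-\sum_{i=k}^{j-1}a_iu_i\le C\sum_{i=k}^{j-1}a_i.\qquad\square$$

Lemma 2.2 does not require $g_k$ to be close to $g_j$. This permits an induction backwards in time.

**Lemma 2.3.** *Let Assumption 2.1 hold and let $\{g_k\}$ be bounded. If an infinite index set $J$ satisfies*

$$\lim_{t\downarrow0}\ \sup_{j\in J}\operatorname{osc}(x_j,t)=0, \tag{2.7}$$

*then $g_j\to0$ along $J$.*

*Proof.* Otherwise, after shrinking $J$, we have $\|g_j\|\ge\epsilon>0$ for all $j\in J$. Take $\eta$, $W$ and $C$ from Lemma 2.2. By (2.7) and (2.2), we can choose $t>0$ and then $K$ such that

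$$\sup_{j\in J}\operatorname{osc}(x_j,t)\le\frac\eta2,\qquad \frac Ct\sum_{i\ge K}a_i\le\frac\eta2.$$

Fix $j\in J$ with $j>K$. We claim that $\|g_k-g_j\|\le\eta$ for $K\le k\le j$. This is trivial for $k=j$. If $k\ge K$ and the claim holds for $k+1,\dots,j$, then (2.4) and (2.6) give

$$\|g_k-g_j\|\le\operatorname{osc}(x_j,t)+D(x_j,x_k)/t\le\eta.$$

The claim follows by induction.

Since $j$ can be arbitrarily large, (2.5) holds for all $i>K$. By (2.3), the sequence $\{v_k\}$ is bounded, and so $s_k=a_kv_k\to0$. Along $J$ we now obtain

$$c\le y_{j-1}^Tv_{j-1}\le\operatorname{osc}(x_j,\|s_{j-1}\|)\,\|v_{j-1}\|\to0,$$

a contradiction. □

We can now prove the main result.

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by the THS method with the line search (2.1).*

*(i) If $g$ is uniformly continuous on $\Omega_0$, then $\lim_{k\to\infty}\|g_k\|=0$.*

*(ii) If $\{g_k\}$ is bounded, then every accumulation point of $\{x_k\}$ minimizes $f$. In that case $f(x_k)\to f^*$ or $\|x_k\|\to\infty$.*

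*(iii) If $\Omega_0$ is bounded, then $g_k\to0$, $f(x_k)\to f^*$, and the distance from $x_k$ to the solution set tends to zero.*

*Proof.* (i) We first show that $g$ is bounded on $\Omega_0$. Choose $t_0>0$ such that $\|g(x)-g(z)\|\le1$ whenever $x,z\in\Omega_0$ and $\|x-z\|\le t_0$. Let $x\in\Omega_0$ with $\|g(x)\|>1$, and put $h=-g(x)/\|g(x)\|$. As long as $0\le t\le t_0$ and $x+th\in\Omega_0$, the derivative of $t\mapsto f(x+th)$ is at most $1-\|g(x)\|<0$. Hence this ray cannot leave $\Omega_0$ before $t_0$, and $t_0(\|g(x)\|-1)\le\Delta_0$. Therefore $\|g\|\le G:=1+\Delta_0/t_0$ on $\Omega_0$.

For $k\ge1$ we have $f(x_k)\le f(x_1)<f(x_0)$. By the gradient bound, the ball about $x_k$ of radius $(f(x_0)-f(x_1))/G$ lies in $\Omega_0$. Uniform continuity now gives (2.7) with $J=\{1,2,\dots\}$, and Lemma 2.3 applies.

(ii) If $x_j\to\bar x$ along $J$, then (2.7) holds because $g$ is uniformly continuous on compact sets. Lemma 2.3 gives $g(\bar x)=0$, so $\bar x$ is a minimizer. Since $f(x_k)$ is decreasing, it then converges to $f^*$.

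(iii) The set $\Omega_0$ is compact, so both (i) and (ii) apply. □

We turn to the rate of convergence. It rests on a product inequality, which plays the role of the determinant estimate in Powell's analysis of BFGS [8]. Its combination with the arithmetic-geometric mean inequality parallels [5].

**Lemma 2.4.** *Under Assumption 2.1, for every $N\ge1$,*

$$\prod_{k=0}^{N-1}\frac{\|y_k\|}{\|g_k\|}\ge c^N,\qquad\text{and hence}\qquad\sum_{k=0}^{N-1}\frac{\|y_k\|}{\|g_k\|}\ge cN. \tag{2.8}$$

*Proof.* The matrix $S=d_ky_k^T-y_kd_k^T$ is skew-symmetric, and its spectral norm satisfies $\|S\|^2=\|d_k\|^2\|y_k\|^2-(d_k^Ty_k)^2$. Since $d_{k+1}=-g_{k+1}+Sg_{k+1}/(d_k^Ty_k)$,

$$\|d_{k+1}\|^2=\|g_{k+1}\|^2+\frac{\|Sg_{k+1}\|^2}{(d_k^Ty_k)^2}\le\|g_{k+1}\|^2\frac{\|d_k\|^2\|y_k\|^2}{(d_k^Ty_k)^2}.$$

Using $d_k^Ty_k\ge c\|g_k\|^2$, we get

$$\frac{\|d_{k+1}\|}{\|g_{k+1}\|}\le\frac{\|y_k\|}{c\|g_k\|}\cdot\frac{\|d_k\|}{\|g_k\|}.$$

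The ratio $\|d_k\|/\|g_k\|$ equals $1$ for $k=0$ and is always at least $1$, because $g_k^Td_k=-\|g_k\|^2$. Multiplying over $k$ proves the first inequality. The second follows from the arithmetic-geometric mean inequality. □

By a *modulus* we mean a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. It satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

**Assumption 2.2.** The diameter of $\Omega_0$ is at most $R$, and $\omega$ is a modulus with $\operatorname{osc}(x,t)\le\omega(t)$ for $x\in\Omega_0$ and $0\le t\le R$.

Such a modulus exists whenever $\Omega_0$ is bounded. One can take the least concave majorant of the modulus of continuity of $g$ on the compact set $\{x:\operatorname{dist}(x,\Omega_0)\le R\}$.

**Theorem 2.2.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by the THS method with the line search (2.1). For all $N\ge1$ and $t>0$,*

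$$\min_{0\le k<N}\|g_k\|\le\frac1{1-\sigma}\Big(\sup_{x\in\Omega_0}\operatorname{osc}(x,t)+\frac{f(x_0)-f^*}{\delta Nt}\Big). \tag{2.9}$$

*If Assumption 2.2 also holds, then*

$$f(x_N)-f^*\le\frac{2R}{1-\sigma}\,\omega\Big(\frac{2R}{\delta(1-\sigma)N}\Big)\le\frac{4R\,\omega(R/N)}{\delta(1-\sigma)^2}. \tag{2.10}$$

*Proof.* Since $D(x_{k+1},x_k)\le a_k$, Lemma 2.1 gives

$$\|y_k\|\le\operatorname{osc}(x_{k+1},t)+a_k/t. \tag{2.11}$$

Summing over $k<N$ and using (2.2) and (2.8) proves (2.9).

Under Assumption 2.2 we have $\|y_k\|\le\omega(t)+a_k/t$ for every $t>0$. For $t\le R$ this follows from (2.11), and for $t>R$ it follows from $\|s_k\|\le R$. Apply this inequality with $t\Delta_k/\Delta_N$ in place of $t$. Convexity gives $\Delta_k\le R\|g_k\|$. Thus, by (2.2) and the concavity of $\omega$, for $k<N$,

$$\frac{\|y_k\|}{\|g_k\|}\le\frac R{\Delta_k}\Big(\frac{\Delta_k}{\Delta_N}\omega(t)+\frac{\Delta_N(\Delta_k-\Delta_{k+1})}{\delta t\Delta_k}\Big)\le\frac{R\omega(t)}{\Delta_N}+\frac{R\Delta_N}{\delta t}\Big(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\Big).$$

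Summation and (2.8) yield

$$cN\le\frac{NR\,\omega(t)}{\Delta_N}+\frac R{\delta t}.$$

The choice $t=2R/(c\delta N)$ gives the first inequality in (2.10), and concavity gives the second. □

For a bounded level set and a locally $\nu$-Hölder gradient, (2.10) is $O(N^{-\nu})$. Under the assumptions of [12] it is $O(1/N)$.

## 3 Sharpness of the results

Call a run of the THS method an *exact Wolfe run* if each step satisfies the first condition in (2.1) and $g_{k+1}^Td_k=0$. Such steps satisfy the standard and strong Wolfe conditions for every $\sigma$. For convex $f$ they are minimizers along the search lines, though not necessarily the only ones. An exact Wolfe run is also a run of the HS and PRP methods.

We shall prescribe the iterates first and then build the function. For this we use the regularized maximum [3, Chapter I]. Given affine functions $\ell_j$ and numbers $\varepsilon_j>0$, say that $\ell_i$ *dominates* $\ell_j$ at $x$ if $\ell_i(x)-\varepsilon_i\ge\ell_j(x)+\varepsilon_j$. This relation is transitive.

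**Lemma 3.1.** *Let $\{\ell_j\}$ be finite or countable. Suppose that for every ball there is a finite subfamily such that each remaining function is dominated throughout the ball by one of its members. Then there is a convex $F\in C^\infty(\mathbb R^n)$ with*

$$\sup_j\ell_j\le F\le\sup_j(\ell_j+\varepsilon_j),\qquad\|\nabla F\|\le\sup_j\|\nabla\ell_j\|,\qquad\|\nabla^2F\|\le2\sum_j\frac{\|\nabla\ell_j\|^2}{\varepsilon_j}.$$

*If $\ell_i$ dominates all the other functions at $x$, then $F(x)=\ell_i(x)$ and $\nabla F(x)=\nabla\ell_i$.*

*Proof.* Let $Z_j$ be independent random variables with a common even $C^\infty$ density that is supported in $[-1,1]$ and bounded by $1$. Set $F(x)=\mathbb E\sup_j(\ell_j(x)+\varepsilon_jZ_j)$. The bounds on $F$ are immediate.

On each ball only finitely many indices matter. There $F$ is the composition of an affine map with $M(u)=\mathbb E\max_j(u_j+\varepsilon_jZ_j)$, which is convex and, being a mollification, $C^\infty$.

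The derivative $\partial_jM$ is the probability that index $j$ attains the maximum. These probabilities sum to $1$, which gives the gradient bound. Moreover, $\partial_jM$ is nonincreasing in $u_i$ for $i\ne j$ and is $1/\varepsilon_j$-Lipschitz in $u_j$. Thus $\nabla^2M$ has zero row sums, nonpositive off-diagonal entries, and diagonal entries at most $1/\varepsilon_j$. Diagonal dominance gives $\nabla^2M\preceq2\operatorname{diag}(1/\varepsilon_j)$, and the Hessian bound follows.

If $\ell_i$ dominates the others at $x$, then $F(x)=\mathbb E(\ell_i(x)+\varepsilon_iZ_i)=\ell_i(x)$. Since $F\ge\ell_i$ everywhere, the gradients agree at $x$. □

In the plane, conjugacy and descent determine the next search ray after an exact step. This fact underlies the nonconvex examples of Powell [9], Dai [1] and Diao [4]. Here we need an orbit that is also compatible with convexity.

**Theorem 3.1.** *Let $0<\delta<\sigma<1$. For each of the following properties there are a convex, Lipschitz continuous function $f\in C^\infty(\mathbb R^2)$ with $\min f=-1$ and an exact Wolfe run with $f(x_k)\to0$ such that the property holds:*

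*(i) $\inf_k\|g_k\|>0$;*

*(ii) $g$ is Lipschitz continuous on $\mathbb R^2$.*

*Proof.* Put $q=1-\sqrt\delta$ and $\xi=\delta q^{11}/12$. Take $r=1$ for (i) and $r=q^5$ for (ii).

*Step 1: the orbit.* For $b=0,1,\dots$ define

$$(\lambda_{4b},\lambda_{4b+1},\lambda_{4b+2},\lambda_{4b+3})=\big(2r^b,\ r^b,\ \xi r^{2b},\ \xi r^{2b}(1+r^b/2)\big).$$

Starting from $e_0=2$, $\tau_0=1$ and $x_0=0$, let

$$e_{k+1}=\frac{\lambda_ke_k}{\lambda_{k+1}-\lambda_k},\qquad\tau_{k+1}=\tau_k-e_k,\qquad T_k=\frac{q^k}{\lambda_ke_k},$$

$$g_k=\lambda_k(-\tau_k,1),\qquad s_k=T_k(1,\tau_{k+1}),\qquad x_{k+1}=x_k+s_k,\qquad f_k=(1-q)q^k.$$

Then

$$g_j^Ts_k=\lambda_jT_k(\tau_{k+1}-\tau_j)=q^k\,\frac{\lambda_j}{\lambda_k}\cdot\frac{\tau_{k+1}-\tau_j}{e_k}. \tag{3.1}$$

Together with $\lambda_{k+1}e_{k+1}=\lambda_k(e_k+e_{k+1})$, this gives

$$g_k^Ts_k=-q^k,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0.$$

Also $f_k-f_{k+1}=\delta q^k$.

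These data form an exact Wolfe run for any differentiable function with values $f_k$ and gradients $g_k$ at the points $x_k$. Indeed, $s_0$ is a positive multiple of $d_0=-g_0=(2,-2)$. If $d_k$ is a positive multiple of $s_k$, then $\theta_{k+1}=0$, and (1.2) gives $y_k^Td_{k+1}=0$. Since $y_k^Ts_k>0$, we have $y_k\ne0$, so $d_{k+1}$ is parallel to $s_{k+1}$. Both are descent directions, so they have the same orientation.

Since $\lambda_{4b+3}\le2\xi r^{2b}\le r^{b+1}$, the recursion gives $e_{4b}>0$ and

$$\begin{gathered}e_{4b+1}=-2e_{4b},\qquad e_{4b+2}=\frac{2e_{4b}}{1-\xi r^b}\in(2e_{4b},3e_{4b}],\\ e_{4b+3}=2r^{-b}e_{4b+2},\qquad0<e_{4b+4}\le\frac{\delta q^6r^b}6\,e_{4b+3}.\end{gathered} \tag{3.2}$$

Hence $e_{4b}\le2q^{6b}$, and $|e_k|\le12q^b$ for $4b\le k\le4b+3$. The sequences $\{\tau_k\}$ and $\{g_k\}$ are therefore bounded. From (3.2) we also obtain

$$\tau_{4b+2}>\tau_{4b}>\tau_{4b+1}>\tau_{4b+3}>\tau_{4b+6}. \tag{3.3}$$

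Finally, $T_k>0$ unless $k\equiv1\pmod4$, and

$$T_{4b+1}=-qT_{4b},\qquad T_{4b+2}=\frac{q(1-\xi r^b)}{\xi r^b}|T_{4b+1}|\ge4|T_{4b+1}|. \tag{3.4}$$

*Step 2: the convexity inequalities.* Let $\ell_j(x)=f_j+g_j^T(x-x_j)$ and $D_{ij}=f_i-\ell_j(x_i)$.

Suppose first that $i>j$, so that $D_{ij}=f_i-f_j+\sum_{k=j}^{i-1}(-g_j^Ts_k)$. The first term of the sum is $q^j$. By (3.1) and (3.3), a term can be negative only if $k=4b+1$ with $4b>j$. Such a term is outweighed by its predecessor, because $|T_{4b+1}|<T_{4b}$ and $0<\tau_j-\tau_{4b+2}<\tau_j-\tau_{4b+1}$. Therefore

$$D_{ij}\ge q^j-f_j=q^{j+1}\qquad(i>j). \tag{3.5}$$

Now suppose that $i<j$, so that $D_{ij}=\sum_{k=i}^{j-1}(\delta q^k+g_j^Ts_k)$. By (3.1) and (3.3), the product $g_j^Ts_k$ can be negative only in two cases.

(a) The pair $(k,j)$ is $(4b-1,4b+2)$, $(4b,4b+2)$ or $(4b+1,4b+3)$. By (3.1) and (3.2), the ratio $|g_j^Ts_k|/q^k$ is then at most $\delta/6$, $\xi$ or $9\xi/4$, respectively. Each of these is less than $\delta/2$.

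(b) We have $k=4b+1$ and $j\ge4b+4$. Then the index $4b+2$ also occurs in the sum. By (3.2) and (3.3),

$$h:=\tau_{4b+3}-\tau_j\ge e_{4b+3}-e_{4b+4}\ge r^{-b}e_{4b+2}\ge e_{4b+2}.$$

Hence (3.4) gives

$$g_j^T(s_{4b+1}+s_{4b+2})=\lambda_j\big(T_{4b+2}h-|T_{4b+1}|(h+e_{4b+2})\big)\ge\frac{\lambda_jT_{4b+2}h}2\ge\frac{\lambda_j\,q^{4b+2}}{2\lambda_{4b+2}\,r^b}>0. \tag{3.6}$$

The two cases show that

$$D_{ij}\ge\delta q^i/2\qquad(i<j). \tag{3.7}$$

They also show that $D_{0j}$ is at least the lower bound in (3.6) whenever $j\ge4b+4$.

*Step 3: the function.* Take $\varepsilon_j=\delta q^{j+1}/4$, and add the constant function $\ell_*=-1$ with $\varepsilon_*=1/2$. By (3.5) and (3.7), $\ell_i$ dominates all the other functions at $x_i$. We check the finiteness hypothesis of Lemma 3.1.

Let $r=1$. Then $T_{4b}\ge1/4$, so by (3.4) the first coordinate $x_j^{(1)}=\sum_{k<j}T_k$ tends to $+\infty$. Since $\lambda_{j+4}=\lambda_j$,

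$$\ell_j(x)-\ell_{j+4}(x)=D_{j,j+4}+\lambda_j(\tau_j-\tau_{j+4})(x_j^{(1)}-x^{(1)}).$$

On a given ball the last term is nonnegative for all large $j$, so $\ell_j$ dominates $\ell_{j+4}$ there. The hypothesis follows by transitivity.

Let $r=q^5$. For $4b+4\le j\le4b+7$ we have $\lambda_j\ge r^2\lambda_{4b+2}$, and hence $D_{0j}\ge q^{12-b}/2$. Thus $\ell_j(0)\to-\infty$. Since $\{g_j\}$ is bounded, $\ell_*$ dominates all but finitely many $\ell_j$ on any ball.

In both cases Lemma 3.1 gives a convex, Lipschitz continuous $C^\infty$ function $f\ge-1$ with $f(x_k)=f_k\to0$ and $\nabla f(x_k)=g_k$.

For large $A$ we have $\ell_j(0,-A)=\ell_j(0)-\lambda_jA\le-2$ for all $j\ge0$. When $r=1$, this follows from $\ell_j(0)\le f_0$ and $\lambda_j\ge\xi$. When $r=q^5$, it follows from $\ell_j(0)\to-\infty$ and $\lambda_j>0$. So $\ell_*$ dominates all the other functions at $(0,-A)$, and $f(0,-A)=-1$.

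If $r=1$, then $\|g_k\|\ge\xi$, which proves (i). If $r=q^5$, then $\|g_j\|^2/\varepsilon_j=O(q^{6b})$ for $4b\le j\le4b+3$. Lemma 3.1 then shows that $\nabla^2f$ is bounded, which proves (ii). □

Our last result matches (2.10). The proof sends the first step onto a helix along which the method advances at constant speed. Symmetric slow orbits, entered by a specially designed first step, are also used in [7] for subspace methods.

**Theorem 3.2.** *Let $0<\delta<1/2$ and $\delta<\sigma<1$. There is $c_\delta>0$, depending only on $\delta$, with the following property. For every modulus $\omega$, every $R>0$ and every $N\ge1$, there are a convex $f\in C^\infty(\mathbb R^3)$ and an exact Wolfe run of $N$ steps such that $\|g(x)-g(z)\|\le\omega(\|x-z\|)$ for all $x,z$, the diameter of $\Omega_0$ is at most $R$, and*

$$f(x_N)-f^*\ge c_\delta R\,\omega(R/N).$$

*Proof. Step 1: the helix.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $m=4l+1$ put

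$$\psi=\frac{2\pi l}m=\frac\pi2-\frac\pi{2m},\qquad\zeta=e^{\mathrm i\psi},\qquad\kappa=\cos\psi.$$

Then $\zeta$ is a primitive $m$th root of unity. Fix $l$ so large that $\kappa\le1/10$ and $(1-2\kappa)/(2-2\kappa)\ge\delta$. Set

$$\beta=\frac1{1+2\kappa},\qquad p=\frac1{\sqrt{\kappa(1-2\kappa)}},\qquad B=\frac1{1-\beta}=\frac1{2\kappa\beta},\qquad\Gamma=1+p^2=\frac{p^2(1-\kappa)}\beta.$$

For integers $k$ define

$$\hat g_k=(p\zeta^k,1),\qquad\hat d_k=-\Big(\frac{p\zeta^k}{1-\beta\zeta^{-1}},\,B\Big),\qquad\hat x_k=(u\zeta^k,-kB),\qquad u=\frac p{(1-\zeta)(1-\beta\zeta^{-1})}.$$

Then $\hat x_{k+1}=\hat x_k+\hat d_k$ and $\hat d_{k+1}=-\hat g_{k+1}+\beta\hat d_k$. The identities

$$|\zeta-\beta|^2=\beta(1+\beta)=2\beta^2(1+\kappa),\qquad\beta-\kappa=\beta(1+\kappa)(1-2\kappa)$$

give

$$\hat g_{k+1}^T\hat d_k=\frac{p^2(\beta-\kappa)}{|\zeta-\beta|^2}-B=0.$$

It follows that $\hat g_k^T\hat d_k=-\Gamma$ and $\|\hat d_k\|^2=\Gamma/(1-\beta^2)$. Moreover, $\hat g_{k+1}^T(\hat g_{k+1}-\hat g_k)=p^2(1-\kappa)=\beta\Gamma$. Thus the helix obeys the recursion in (1.2), with $\beta_k^{HS}=\beta$ and $\theta_k=0$.

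Consider the $m$ affine functions

$$\ell_j(z,w)=p\operatorname{Re}(\zeta^{-j}z-u)+w,\qquad j=1,\dots,m,$$

whose gradients are $\hat g_j$. Since

$$(1-\zeta)(1-\beta\zeta^{-1})=2\beta\sin\psi\,(\sin\psi-\mathrm i\cos\psi),$$

we have $\arg u=\pi/(2m)$. Hence $\ell_j(\hat x_k)=-kB$ if $j\equiv k\pmod m$. Otherwise $\ell_j(\hat x_k)\le-kB-\mu$, where

$$\mu=p|u|\Big(\cos\frac\pi{2m}-\cos\frac{3\pi}{2m}\Big)>0.$$

The values $-kB$ satisfy the first condition in (2.1), because $B/\Gamma=(1-2\kappa)/(2-2\kappa)\ge\delta$.

*Step 2: the first step.* Let $x_k=\hat x_k$ and $g_k=\hat g_k$ for $1\le k\le N$. Put

$$\lambda=\frac{1-\beta^2}\beta,\qquad g_0=-\lambda\hat d_0,\qquad x_0=\hat x_1-\tau\hat d_0,\qquad a_0=\tau\lambda\|\hat d_0\|^2.$$

Here $\tau>0$ is chosen so small that $\ell_j(x_0)\le-B$ for $j=1,\dots,m$. This is possible because $\hat g_1^T\hat d_0=0$ and $\mu>0$. With $d_0=-g_0$, formula (1.2) gives

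$$d_1=-\hat g_1+\frac\Gamma{\lambda\|\hat d_0\|^2}\hat d_0=\hat d_1.$$

For every $k$,

$$-g_0^T\hat d_k\ge\lambda\Big(B^2-\frac{p^2}{\beta(1+\beta)}\Big)=B\Big(2+2\kappa-\frac{4\kappa}{1-2\kappa}\Big)\ge B.$$

So the function $\ell_0(x)=-B+a_0/2+g_0^T(x-x_0)$ satisfies $\ell_0(\hat x_k)\le-kB-a_0/2$ for all $k\ge1$.

*Step 3: the function.* Add $\ell_{m+1}(z,w)=-w-4NB$, which is at most $-3NB$ at $x_0,\dots,x_N$. Apply Lemma 3.1 to $\ell_0,\dots,\ell_{m+1}$, with all $\varepsilon_j$ equal to $\frac12\min\{\mu,a_0/2,B\}$. The resulting function $F$ has gradient $g_k$ at $x_k$ for $0\le k\le N$, with

$$F(x_0)=-B+a_0/2,\qquad F(x_k)=-kB\quad(1\le k\le N).$$

The first step decreases $F$ by $a_0/2\ge\delta a_0$, so these points form an exact Wolfe run. All the affine functions are at most $-2NB$ at $\hat x_{2N}$. Hence

$$F(x_N)-\inf F\ge NB-B/2\ge NB/2.$$

On the initial level set of $F$ we have

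$$-w-4NB\le F(x_0),\qquad p|z|\cos(\pi/m)-p\operatorname{Re}u+w\le F(x_0).$$

By these inequalities and Lemma 3.1, there is $C_1\ge1$, depending only on $\delta$, such that this level set has diameter at most $C_1N$ and

$$\|\nabla F(x)-\nabla F(x')\|\le C_1\min\{1,\|x-x'\|\}\qquad\text{for all }x,x'.$$

Finally, set $t=R/(C_1N)$ and $f(x)=t\,\omega(t)F(x/t)/C_1$. The points $tx_k$ form an exact Wolfe run for $f$, and its initial level set has diameter at most $R$. Since $\omega$ is concave and nondecreasing,

$$\|\nabla f(x)-\nabla f(x')\|\le\omega(t)\min\{1,\|x-x'\|/t\}\le\omega(\|x-x'\|).$$

The error after $N$ steps is at least

$$\frac{t\,\omega(t)NB}{2C_1}\ge\frac B{2C_1^3}\,R\,\omega(R/N).\qquad\square$$
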